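# Support Recovery in Sparse PCA with Incomplete Data When the Relaxation Is Not Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Song and Honorio estimate the support of a sparse leading eigenvector from an incomplete matrix. They fill the missing entries with zeros, solve the semidefinite program (SDP) that relaxes $l_1$-regularized PCA, and report the nonzero diagonal entries of the solution. Existing guarantees of exact recovery for this estimator certify a rank-one solution. We ask whether the estimator can be correct when the relaxation is not tight.

For a spike with $s$ nonzero entries of equal magnitude, we prove that it recovers the support exactly at observation probability $p=(1+o(1))\log s/s$, which is the identifiability threshold. This holds in every ambient dimension, with an entrywise signal-to-noise ratio of order $\sqrt{\log s}$. Every optimal solution then has rank $\Omega(s/\sqrt{\log s})$ and is asymptotically orthogonal to the spike. In high dimension, the nonconvex problem being relaxed fails for every tuning parameter, even at signal-to-noise ratio $s^{1/2-o(1)}$. We also show that the largest penalty allowed by our theorem is sharp near the threshold, and that a constant signal-to-noise ratio suffices to recover all but $o(s)$ indices.

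## 1 Introduction

Sparse principal component analysis (PCA) looks for a leading eigenvector that involves few variables, and identifying those variables is often its main purpose. Given a symmetric matrix $M\in\mathbb R^{d\times d}$, a natural formulation is

$$\max_{\|y\|_2=1}\ y^\top My-\rho\|y\|_1^2. \tag{1}$$

Because (1) is nonconvex, one usually solves the relaxation of d'Aspremont et al. (2007):

$$\max_{X\succeq0,\ \operatorname{tr}X=1}\ f(X),\qquad f(X):=\langle M,X\rangle-\rho\|X\|_{1,1}. \tag{2}$$

We consider the situation in which most entries of $M$ are missing. Estimation error for sparse PCA with incomplete data was studied by Lounici (2013), Kundu et al. (2015), and Elsener and van de Geer (2018). Exact support recovery was studied by Lee, Song and Honorio (2022, 2023). They solve (2) on the zero-filled matrix and estimate the support by

$$\hat J=\operatorname{supp}(\operatorname{diag}\hat X),$$

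where $\hat X$ is an optimal solution.

Their proofs construct a rank-one optimum. For a single component, so do the complete-data guarantees of Lei and Vu (2015), while Amini and Wainwright (2009) either prove or assume rank one. Conversely, Krauthgamer et al. (2015) establish a limitation of the SDP by showing that its solution is not rank one and is far from the spike. In all these works, success means that the relaxation is tight. The resulting conditions are restrictive under missingness. For a flat rank-one signal, Theorem 1 of Lee et al. (2022) requires $p\to1$, and the conditions of Lei and Vu (2015) and Lee et al. (2023) fail for a sparse random pattern.

However, $\hat J$ is defined whatever the rank of $\hat X$. **Can $\hat J$ be exactly right when the relaxation is far from tight?** To our knowledge this question has not been studied. We show that the answer is yes. The SDP succeeds at essentially the smallest possible sampling rate, on inputs where the global optimum of (1) has the wrong support for every $\rho$.

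The closest work in technique concerns vector colorings of sparse random graphs (Banks, Kleinberg and Moore, 2019; Banks and Trevisan, 2019). From Banks and Trevisan we take two constructions. One is a primal matrix obtained from the Ihara–Bass identity. The other is a dual matrix built from square roots of non-backtracking walk probabilities, an idea they credit to Srivastava and Trevisan (2018). Those papers estimate optimal values. An estimate of the value does not directly determine the support, since one variable has only a tiny effect on it. We modify the dual construction so that it also controls the unobserved pairs, and combine it with a leave-one-out argument.

Section 2 describes the model. In Section 3 we state the recovery theorem, compare it with (1), and discuss its conditions. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

For a matrix $X$, we write $X_j$ for its $j$th column and $X_{S,S}$ for a principal submatrix. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$. We set $\|X\|_{1,1}=\sum_{j,k}|X_{jk}|$ and $\|X\|_{\max}=\max_{j,k}|X_{jk}|$. The largest eigenvalue is $\lambda_1$, the entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. We put $t^\pm=\max(\pm t,0)$.

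For $X$ feasible in (2), we abbreviate $x_j=X_{jj}$ and call $x(S)=\sum_{j\in S}x_j$ the *mass* of $S$.

All limits are taken as $s\to\infty$, and "with high probability" means with probability tending to one. Constants $C$ may change between occurrences and depend only on quantities declared fixed.

### 2.2 Model

Let $z\in\{-1,0,1\}^d$ have support $J$ of size $s$, and let $u=z/\sqrt s$. The unknown matrix is

$$M^*=\theta zz^\top+R,$$

where $\theta>0$ and $R$ is deterministic and symmetric. If $Rz=0$ and $\lambda_1(R)<\theta s$, then $u$ is the leading eigenvector of $M^*$, as in Lee et al. (2022). We will only need an entrywise bound on $R$.

**Incomplete and noisy observation.** For $j\le k$ we observe

$$M_{jk}=M_{kj}=\delta_{jk}(M^*_{jk}+\epsilon_{jk}).$$

The $\delta_{jk}$ are independent Bernoulli($p$) variables. The noise is independent of them and satisfies $|\epsilon_{jk}|\le B$. Throughout, $D:=ps$.

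## 3 Main Results

Our main theorem gives exact recovery by solutions of high rank.

**Theorem 1.** *Fix $c\in(15/8,2)$. There is a constant $C_0$ such that the following holds. Assume that*

$$\log s+C_0\sqrt{\log s}\le ps\le\log^3s,\qquad \|R\|_{\max}+B\le\rho=\frac{c\,\theta}{\sqrt{ps}}.$$

*Then with high probability, uniformly in $d$, every optimal solution $\hat X$ of (2) satisfies*

$$\operatorname{supp}(\operatorname{diag}\hat X)=J,\qquad \operatorname{rank}\hat X\ge\frac{s}{100\sqrt{ps}},\qquad u^\top\hat Xu\le\sqrt{p/s}.$$

The proof, in Appendix A, does not construct the optimum. We first determine the optimal value to within $o(\theta)$. From this we deduce that almost every column of every optimum satisfies $\|\hat X_j\|_1\le(\frac12+o(1))\sqrt D\,\hat X_{jj}$.

Now suppose that some $i\in J$ is omitted and that the entry $(i,j)$ is observed. Copy a small multiple of column $j$ into row and column $i$. The gain is proportional to $\theta\hat X_{jj}$, and the added penalty to $\rho\|\hat X_j\|_1$, which is at most about $\frac c2\theta\hat X_{jj}$. Since $c<2$, the objective improves. A leave-one-out argument shows that every $i\in J$ has such a partner $j$.

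Larger observation probabilities reduce to Theorem 1 by discarding entries.

**Corollary 1.** *Assume $ps\ge\log s+C_0\sqrt{\log s}$ and $\|R\|_{\max}+B\le\theta/\sqrt{\log s}$. Put $p'=\min\{p,2\log s/s\}$ and keep each observed entry independently with probability $p'/p$. Then (2) with $\rho=c\theta/\sqrt{p's}$ recovers $J$ exactly with high probability.*

Indeed, the retained entries follow the model with parameter $p'$, and $\rho\ge\theta/\sqrt{\log s}$.

The next result shows that no choice of $\rho$ would give this conclusion through a tight relaxation.

**Theorem 2.** *Let $R=0$ and let the noise be i.i.d. from a fixed centered bounded law with variance $\sigma^2>0$. Assume*

$$\log s\le ps\le\log^3s,\qquad d\ge s^2,\qquad \theta\le\sqrt s/\log^4s.$$

*With high probability, simultaneously for all $\rho\ge0$, no maximizer of (1) has a support $T\subseteq J$ with $|T|\ge s/2$. In particular, no rank-one optimal solution of (2) has $\hat J=J$.*

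Thus, in this setting, the relaxation recovers $J$ and the original problem cannot throughout the range

$$\tfrac{8}{15}B\sqrt{ps}\le\theta\le\sqrt s/\log^4s.$$

**Conditions on $p$.** The lower bound on $p$ in Theorem 1 is optimal to first order. If $ps-\log s\to-\infty$, then with high probability some $i\in J$ has no observed entry in $\{i\}\times J$. This is the classical threshold for isolated vertices. Setting $z_i=0$ then leaves $M$ unchanged, so the support is not identifiable.

**Conditions on $\rho$.** A larger penalty tolerates more noise, so the upper end of the interval for $c$ is the important one. Near the threshold it cannot be raised, even without noise.

**Theorem 3.** *Fix $c>2$ and $C'>0$. Assume $R=0$, $B=0$ and $\log s\le ps\le\log s+C'\sqrt{\log s}$. With high probability there is an $i\in J$ that is omitted by every optimal solution of (2), for every $\rho\in[c\theta/\sqrt{ps},\ \theta/2]$.*

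**Conditions on the noise.** Corollary 2 of Lee et al. (2022) requires $\sigma^2\lesssim\theta^2/(s^3(d-s))$. Theorem 1 allows $B$ of order $\theta/\sqrt{ps}$, independently of $d$. If a vanishing fraction of $J$ may be missed, a constant signal-to-noise ratio is enough.

**Theorem 4.** *Let $R=0$ and let the noise be i.i.d. from a fixed symmetric law on $[-B,B]$. Fix $\theta,\rho>0$ with $\rho\ge B$ and $\mathbb P(\theta+\epsilon_{12}>\rho)>0$. Assume $\log s\le ps\le s^{o(1)}$. With high probability, every optimal solution of (2) satisfies $\hat J\subseteq J$ and $|\hat J|\ge(1-o(1))s$.*

When $B>0$ is the essential supremum of the noise, the choice $\rho=B$ works for every fixed $\theta>0$.

## 4 Concluding Remarks

The diagonal of the SDP solution can identify the support when the solution itself is nearly orthogonal to the spike. In the regime studied here, dropping the rank constraint is what makes recovery possible.

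These results concern the estimator and do not give a new computational threshold. Under the bounded-noise assumptions of Theorem 1, entrywise thresholding also finds $J$. Our exact result also requires equal magnitudes on $J$ and a penalty in a narrow interval. We leave open exact recovery for unequal magnitudes, and for $ps\gg\log^3s$ without discarding entries.

## A Proof of Theorem 1

Conjugating by a diagonal sign matrix, we may assume that $z=\mathbf 1$ on $J$. Let $V$ be the value of (2) restricted to the block $J\times J$. We begin with the consequences of optimality. The propositions and lemmas of this appendix are proved in Appendix E.

**Proposition 1.** *If $V>0$ and $|M_{jk}|\le\rho$ outside $J\times J$, then the optimal solutions of (2) are those of the block problem, padded with zeros. Every optimal solution $X$ of the block problem satisfies*

$$\sum_k(M_{jk}X_{jk}-\rho|X_{jk}|)=Vx_j\quad\text{for all }j\in J. \tag{3}$$

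*If moreover $x_i=0$ for some $i\in J$, then*

$$\sum_kM_{ik}X_{jk}\le\rho\|X_j\|_1\quad\text{for all }j\in J. \tag{4}$$

In the rest of this appendix, matrices are indexed by $J$. Let $G$ be the graph of observed entries on $J$, with observed diagonal entries as loops. Its adjacency matrix $A$, its degrees and the relation $j\sim k$ ignore loops. Put

$$m=\Big\lfloor\frac{\log s}{10\log D}\Big\rfloor,$$

and call a cycle *short* if its length is at most $4m$. Loops count as short cycles. Lemmas 1 and 2 assume only that $\log s\le D\le s^{o(1)}$.

**Lemma 1 (Observation graph).** *With high probability:*

- *all degrees are at most $3D$;*
- *$\sum_{j,k}A_{jk}=sD(1+O(1/D))$;*
- *$\|A-p\mathbf 1\mathbf 1^\top\|_2\le C\sqrt D$;*
- *distinct short cycles are at distance at least three.*

**Lemma 2 (Primal construction).** *Let the $\omega_{jk}=\omega_{kj}$ be i.i.d. from a fixed law on $[0,1]$, independent of $G$, with $\tau=\mathbb E\omega_{jk}^2>0$. With high probability there is a feasible $X^0$ such that*

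$$X^0_{jk}=(1+O(1/D))\frac{A_{jk}\omega_{jk}}{2s\sqrt{\tau D}}\qquad\text{for all }j\ne k.$$

**Lemma 3 (Dual construction).** *Let $m\ge2$, and let $\Gamma$ be a simple graph with no cycle of length at most $4m$. Let $W$ be symmetric, with entries in $[0,1]$ that vanish off the edges of $\Gamma$. For $a\in[0,1]$ put*

$$U=W\circ W,\qquad Q=(1-a)U+a\operatorname{Diag}(U\mathbf 1).$$

*Given $\Lambda\ge8$ with $\Lambda>\lambda_1(Q)$, define*

$$t=\frac2{\sqrt\Lambda},\qquad\kappa=\cos\frac{\pi}{m+1},\qquad\mu=\frac1{\kappa\sin t},\qquad\beta=\Big(1-\frac a4\Big)\frac{\mu t^2}{1-t^2}.$$

*Then there is $Y\succeq0$ with $Y_{jj}=\mu$, with $Y_{jk}=-W_{jk}$ on edges, and with $|Y_{jk}|\le\beta$ on all other pairs $j\ne k$.*

As $m,\Lambda\to\infty$, these parameters satisfy

$$\mu=\tfrac12\sqrt\Lambda\,\big(1+O(m^{-2}+\Lambda^{-1})\big),\qquad\beta=\frac{2-a/2+o(1)}{\sqrt\Lambda}. \tag{5}$$

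To apply Lemma 3, delete one edge from each short cycle of $G$. Call the resulting graph $G'$, and let $T_0$ be the set of endpoints of deleted edges, loops included. On the event of Lemma 1, the deleted edges are disjoint and every vertex has at most two neighbors in $T_0$.

Let $W$ be any $[0,1]$-valued weighting of the non-loop edges of $G$, and let $T\subseteq J$. Apply Lemma 3 to the subgraph of $G'$ induced by $T$. Deleting edges decreases the nonnegative matrix $Q$ entrywise, so $\Lambda$ may be chosen before the deletion. If $\beta\le1$, then $\langle Y,X_{T,T}\rangle\ge0$ gives, for every feasible $X$,

$$\langle W_{T,T},X_{T,T}\rangle\le\mu+\beta\sum_{j\ne k,\ j\not\sim k}|X_{jk}|+2x(T_0). \tag{6}$$

Here we used $2|X_{jk}|\le x_j+x_k$ on the deleted edges. The construction is deterministic, so $T$ may depend on $X$.

We now rescale to $\theta=1$ and condition on the noise. Every observed entry in the block lies in $[1-\rho,1+\rho]$, where $\rho=c/\sqrt D$. Define

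$$\gamma=\frac{2-c}{10},\qquad\eta=\frac1{\sqrt D}+\frac{\sqrt D}{m^2}.$$

Since $D\le\log^3s$, we have $\eta\to0$. If $D\le2\log s$, then $\eta=O(D^{-1/2})$.

**Definition 1.** Given a constant $C_1$, a feasible $X$ is *regular* if:

- **(R1)** $\|X\|_{1,1}\le\frac23\sqrt D$, and $\|X_k\|_1\le C_1\sqrt\eta$ for every $k$;
- **(R2)** $|S|/s\le4x(S)+C_1\eta$ for every $S\subseteq J$;
- **(R3)** the set $\{j:\rho\|X_j\|_1>(1-4\gamma)x_j\}$ has mass at most $C_1\eta$.

Regularity is a property of $X$ alone and does not refer to $G$.

**Proposition 2.** *There is $C_1=C_1(c)$ such that, with high probability, $V>0$ and every optimal solution of the block problem is regular.*

**Lemma 4 (An independent row).** *Let $X$ be a fixed regular matrix with $x_i=0$. Let $\mathcal N$ contain each element of $J\setminus\{i\}$ independently with probability $p$. If $C_0$ is large enough, then with probability $1-o(1/s)$, uniformly in $X$, some $j\in\mathcal N$ satisfies*

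$$x_j>0,\qquad\rho\|X_j\|_1\le(1-4\gamma)x_j,\qquad\sum_{k\in\mathcal N\setminus\{j\}}|X_{jk}|\le2\gamma x_j. \tag{7}$$

We can now prove the theorem. Let $\mathcal E$ be the event of Proposition 2. On $\mathcal E$, Proposition 1 gives $\hat J\subseteq J$.

For $i\in J$, let $X^{(i)}$ be the optimal solution of least Frobenius norm for the problem on $J\setminus\{i\}$, padded with zeros. It is independent of the neighbor set $\mathcal N$ of $i$.

Suppose that $\mathcal E$ holds and some optimum omits $i$. Then the problems on $J$ and on $J\setminus\{i\}$ have the same value. Hence $X=X^{(i)}$ is optimal on $J$, and so it is regular. An index $j\in\mathcal N$ satisfying (7) would give

$$\sum_kM_{ik}X_{jk}\ge(1-\rho)x_j-2\gamma(1+\rho)x_j>(1-4\gamma)x_j\ge\rho\|X_j\|_1,$$

contrary to (4). So $X^{(i)}$ is regular and no such $j$ exists. By Lemma 4, applied conditionally on $X^{(i)}$, this has probability $o(1/s)$. A union bound over $i$ proves $\hat J=J$.

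For the rank, let $X$ be an optimum and put $S=\{j:x_j\le2/s\}$. Then $|S|\ge s/2$, so (R2) gives $x(S)\ge\frac18-o(1)$. By (R1), $\|X_{S,S}\|_F^2\le\frac2s\cdot\frac23\sqrt D$. Therefore

$$\operatorname{rank}X\ge\frac{x(S)^2}{\|X_{S,S}\|_F^2}\ge\frac{s}{100\sqrt D}.$$

Finally, $u^\top Xu\le\|X\|_{1,1}/s\le\sqrt{p/s}$. ∎

## B Proof of Theorem 2

By Lemma 1, with high probability every column of $M_{J,J}$ has $l_1$ norm at most

$$K=(3D+1)(\theta+B)=O(\sqrt s/\log s).$$

Suppose that a maximizer $y$ of (1) has value $V_1$ and support $T\subseteq J$ with $|T|\ge s/2$. Stationarity on $T$ gives

$$(My)_j=V_1y_j+\rho\|y\|_1\operatorname{sign}(y_j),\qquad j\in T.$$

Multiplying by $\operatorname{sign}(y_j)$ and summing yields $V_1+\rho|T|\le K$. With high probability some diagonal entry is unobserved, so $V_1\ge-\rho$. It follows that

$$V_1\le K,\qquad\rho\le3K/s. \tag{8}$$

We now exhibit a better vector, which does not depend on $\rho$. Fix $i\notin J$ and put $k=\lfloor s/\log s\rfloor$. We have $p(d-s-1)\ge\frac12s\log s$ and $\mathbb P(|\epsilon_{12}|\ge\sigma/2)>0$. So with high probability there are $k$ indices $l\notin J\cup\{i\}$ with $|M_{il}|\ge\sigma/2$. Let $L$ consist of the first $k$ of them, and set

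$$y'=\frac1{\sqrt2}\Big(e_i+\frac1{\sqrt k}\sum_{l\in L}\operatorname{sign}(M_{il})e_l\Big).$$

Conditionally on row $i$, the contribution of $M_{L,L}$ to $y'^\top My'$ has mean zero and variance $O(1)$. Hence $y'^\top My'\ge\sigma\sqrt k/3$ with high probability. Since $\|y'\|_1^2\le2k$, the bound on $\rho$ in (8) gives

$$V_1\ge\sigma\sqrt k/3-6Kk/s>K.$$

This contradicts (8). The last assertion follows because a rank-one optimum $yy^\top$ of (2) makes $y$ a maximizer of (1). ∎

## C Proof of Theorem 3

Take $\theta=1$, $z=\mathbf 1$ on $J$, and $k=\lfloor\sqrt{D/\log D}\rfloor$. The expected number of vertices of degree $k$ in $G$ is at least

$$\exp\big(k\log(D/k)-C\sqrt D\big)\ge e^{\sqrt D}.$$

Conditioning on the edge between two vertices shows that the probability that both have degree $k$ is $1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, the count is at least half its mean with high probability.

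The expected number of vertices within distance one of a cycle of length at most four, loops included, is $O(D^5)$. So with high probability there is a vertex $i$ of degree $k$ that is not among them. Then $i$ and its neighbors have no loops, the neighbors are pairwise nonadjacent, and each remaining vertex is adjacent to at most one of them.

Let $M'$ be the block on $J\setminus\{i\}$, and let $V'$ be the value of (2) on it. Use Lemma 2 with $\omega\equiv1$, and delete row and column $i$ of $X^0$. This gives

$$V'\ge(1-\rho)(\tfrac12-o(1))\sqrt D$$

uniformly for $\rho\le1/2$. Since $k=o(\sqrt D)$ and $c>2$, we have $\rho(V'-k)\ge1$ throughout the stated range of $\rho$.

By the minimax theorem there is a symmetric $Z$ with $\|Z\|_{\max}\le1$ and $V'I-M'+\rho Z\succeq0$. Write this matrix as the Gram matrix of vectors $v_j$, and add the vector $v_i=-\frac1{V'}\sum_{j\sim i}v_j$. Then

$$|\langle v_i,v_j\rangle+1|\le\frac{k\rho}{V'}\le\rho\quad(j\sim i),\qquad|\langle v_i,v_l\rangle|\le\frac{1+k\rho}{V'}\le\rho\quad(l\ne i,\ l\not\sim i),$$

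and $\|v_i\|_2^2\le k(V'+k\rho)/V'^2=o(1)$.

The enlarged Gram matrix $Y$ therefore has $|M_{jl}+Y_{jl}|\le\rho$ for all $j\ne l$. For every feasible $X$ on $J$,

$$f(X)\le f(X)+\langle Y,X\rangle\le V'(1-x_i)+o(1)x_i.$$

Since $V\ge V'\to\infty$, every optimum has $x_i=0$. Proposition 1 transfers this to (2). ∎

## D Proof of Theorem 4

The noise is symmetric, so we may again assume $z=\mathbf 1$ on $J$. Rescale so that $\theta+B\le1$. For $j\ne k$ in $J$, put

$$\omega_{jk}=(\theta+\epsilon_{jk}-\rho)^+,\qquad W_{jk}=A_{jk}\omega_{jk},\qquad\tau=\mathbb E\omega_{jk}^2>0.$$

Chebyshev's inequality gives $\sum_{j,k} W_{jk}^2=(1+o(1))s\tau D$ with high probability. The matrix of Lemma 2 then shows that $V\ge(\frac12-o(1))\sqrt{\tau D}$. Hence $\hat J\subseteq J$ by Proposition 1.

Apply Theorem 5(i) of Appendix E to $(W\circ W-\mathbb E[W\circ W])/\sqrt D$. With high probability, simultaneously for all $T\subseteq J$,

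$$\lambda_1\big((W\circ W)_{T,T}\big)<p\tau|T|+C\sqrt D.$$

Take $T=\hat J$, take $\Lambda$ equal to the right-hand side, and set $a=0$. On edges we have $|M_{jk}-W_{jk}|\le\rho$. Also $\beta=o(1)\le\rho$. So (6) gives

$$V\le\langle W,\hat X\rangle-\rho\sum_{j\ne k,\ j\not\sim k}|\hat X_{jk}|+1\le\mu+3=(\tfrac12+o(1))\sqrt{p\tau|\hat J|+C\sqrt D}.$$

Comparing the two bounds on $V$ proves $|\hat J|\ge(1-o(1))s$. ∎

## E Other Proofs

### E.1 Proof of Proposition 1

Entries outside $J\times J$ contribute nonpositive terms to $f$. Hence $f(X)\le V\operatorname{tr}X_{J,J}$. If $V>0$, an optimum must have $\operatorname{tr}X_{J,J}=1$, which proves the first claim.

On the block, $f(X')-V\operatorname{tr}X'\le0$ for every $X'\succeq0$, with equality at an optimum $X$. Take

$$X'=(I+te_ie_j^\top)X(I+te_je_i^\top).$$

For $i=j$, differentiating at $t=0$ gives (3). If $x_i=0$, then row $i$ of $X$ vanishes, and for $t>0$,

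$$f(X')-V\operatorname{tr}X'=2t\Big(\sum_kM_{ik}X_{jk}-\rho\|X_j\|_1\Big)+O(t^2).$$

This gives (4). ∎

### E.2 Proofs of Lemmas 1 and 2

We use the following result.

**Theorem 5 (Benaych-Georges, Bordenave and Knowles, 2017).** *Let $H$ be a real symmetric $s\times s$ matrix with zero diagonal and independent centered entries above the diagonal. Suppose that $\mathbb EH_{jk}^2\le1/s$ and $|H_{jk}|\le1/q$, where $2\le q\le s^{1/13}$. For a universal constant $C$, the following hold with high probability.*

*(i) $\|H\|_2\le2+C\sqrt{\log s}/q$.*

*(ii) For $\lambda=1+C/q$, the matrix $F$ with entries*

$$F_{jj}=1+\sum_k\frac{H_{jk}^2}{\lambda^2-H_{jk}^2},\qquad F_{jk}=\frac{\lambda H_{jk}}{\lambda^2-H_{jk}^2}\quad(j\ne k)$$

*is positive definite.*

Part (i) is their Theorem 2.6 together with their inequality (2.4). For part (ii), their Theorem 2.5 shows that the non-backtracking matrix of $-H$ has spectral radius below $1+C/q$. By their Lemma 4.1, $F$ is singular only when $\lambda$ is an eigenvalue of that matrix. Since $F\to I$ as $\lambda\to\infty$, positivity follows by continuity.

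*Proof of Lemma 1.* A given degree exceeds $3D$ with probability at most $e^{-(3\log3-2)D}\le s^{-1.29}$. The edge count follows from Chebyshev's inequality, and the norm bound from Theorem 5(i).

Two distinct short cycles at distance at most two produce a path on $v\le8m+1$ vertices with two additional edges, each joining an end of the path to one of its vertices. The expected number of these configurations is at most

$$\sum_{v\le8m+1}v^2s^vp^{v+1}\le Cm^3D^{8m+2}/s=o(1).\qquad∎$$

*Proof of Lemma 2.* Put $q=\sqrt{\tau D}$ and $h=p\,\mathbb E\omega_{12}/q$. For $j\ne k$ let $H_{jk}=A_{jk}\omega_{jk}/q-h$. Take $\lambda$ and $F$ from Theorem 5, and let $g(y)=\lambda y/(\lambda^2-y^2)$.

The matrix $F'=F+g(h)\mathbf 1\mathbf 1^\top$ is positive definite. On $[-1/q,1/q]$ we have $g'=\lambda^{-1}(1+O(1/D))$. Hence, for $j\ne k$,

$$F'_{jk}=g(A_{jk}\omega_{jk}/q-h)-g(-h)=(1+O(1/D))\frac{A_{jk}\omega_{jk}}{\lambda q}.$$

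By Chebyshev's inequality, $\sum_{j,k}H_{jk}^2=s(1+O(1/D))$ with high probability. Since $g(h)=O(p)$, it follows that $\operatorname{tr}F'=s(1+\lambda^{-2})(1+O(1/D))$. Finally, $\lambda+\lambda^{-1}=2+O(1/D)$, so $X^0=F'/\operatorname{tr}F'$ has the required entries. ∎

### E.3 Proof of Lemma 3

**Splitting each edge between its endpoints.** The vector $\psi=(\Lambda I-Q)^{-1}\mathbf 1$ is positive and satisfies $Q\psi\le\Lambda\psi$. For adjacent $j,k$ put

$$b_{jk}=\tfrac12\sqrt{a+(1-a)\psi_k/\psi_j}.$$

Then $\sum_kU_{jk}b_{jk}^2\le\Lambda/4$. Cauchy–Schwarz gives $b_{jk}b_{kj}\ge1/4$, so $b_{jk}+b_{kj}\ge1$. We can therefore choose

$$\alpha_{jk}\in[\sqrt a/2,\ b_{jk}]\qquad\text{with}\qquad\alpha_{jk}+\alpha_{kj}=1.$$

Define

$$\phi_{jk}=\alpha_{jk}\arcsin(W_{jk}\sin t),\qquad P_{jk}=\sin^2\phi_{jk}.$$

By convexity of $\arcsin$, we have $\sqrt{P_{jk}}\le\alpha_{jk}W_{jk}t$. Thus $P_{jk}\le t^2\le1/2$ and $\sum_kP_{jk}\le1$.

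**The vectors.** Attach a new path of length $m$ to every vertex $j$, and give its first edge the remaining probability $1-\sum_kP_{jk}$. Run a walk from $j$ for $m$ steps, with first step distributed as $P_{j\cdot}$. On arriving at an original vertex $k$ from $l$, the walk moves to $l'\ne l$ with probability $P_{kl'}/(1-P_{kl})$. On an attached path it moves outward. By the assumption on cycles, it is at distance $r$ from $j$ at time $r$.

Let $\pi_j(y)$ be the probability that this walk visits $y$. Put $c_r=\sqrt{2/(m+1)}\sin\frac{\pi r}{m+1}$ for $0\le r\le m$, and $c_r=0$ for $r>m$. Then

$$c_0=0,\qquad\sum_r c_r^2=1,\qquad\sum_r c_rc_{r+1}=\kappa.$$

Define unit vectors by

$$v_j(y)=(-1)^rc_r\sqrt{\pi_j(y)},\qquad r=\operatorname{dist}(j,y),$$

and set $Y_{jk}=\mu\langle v_j,v_k\rangle$.

**Edges.** Let $j\sim k$ and $1\le r<m$. Consider the vertices $y$ at distance $r$ from $k$ and $r+1$ from $j$. They satisfy $\pi_j(y)=P_{jk}\pi_k(y)/(1-P_{kj})$, and their probabilities $\pi_k(y)$ sum to $1-P_{kj}$. Summing over $r$ and adding the symmetric contribution gives

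$$\langle v_j,v_k\rangle=-\kappa\Big(\sqrt{P_{jk}(1-P_{kj})}+\sqrt{P_{kj}(1-P_{jk})}\Big)=-\kappa\sin(\phi_{jk}+\phi_{kj}).$$

The last expression equals $-\kappa W_{jk}\sin t$. Hence $Y_{jk}=-W_{jk}$.

**Other pairs.** Let $h=\operatorname{dist}(j,k)\ge2$. If $h>2m$, the vectors have disjoint supports. Otherwise let $j=j_0,\dots,j_h=k$ be the shortest path. For $y$ in both supports, the paths from $j$ and from $k$ to $y$ leave this path at the same vertex $j_b$.

Group these $y$ by $b$ and by their distance $r$ from $j_b$. By Cauchy–Schwarz, one group contributes at most $c_{b+r}c_{h-b+r}\sqrt{\pi_j(j_b)\pi_k(j_b)}$ in absolute value. Since $\sum_rc_{b+r}c_{h-b+r}\le1$,

$$|\langle v_j,v_k\rangle|\le\Big(\frac{t^2}{1-t^2}\Big)^{h/2}\sum_{b=0}^h\ \prod_{0\le l<b}\alpha_{j_lj_{l+1}}\prod_{b\le l<h}\alpha_{j_{l+1}j_l}.$$

The products are distinct terms in the expansion of $\prod_l(\alpha_{j_lj_{l+1}}+\alpha_{j_{l+1}j_l})=1$. None of them begins with $\alpha_{j_1j_0}\alpha_{j_1j_2}$. Their sum is therefore at most $1-\alpha_{j_1j_0}\alpha_{j_1j_2}\le1-a/4$. Since $t^2\le1/2$, we obtain $|Y_{jk}|\le\beta$. ∎

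### E.4 Proof of Proposition 2

Work on the events of Lemmas 1 and 2, with $\omega\equiv1$. Put $W_{jk}=A_{jk}(M_{jk}-\rho)$, so that $W_{jk}\in[1-2\rho,1]$ on edges. For a feasible $X$ define

$$N_j=\sum_{k\ne j,\ k\not\sim j}|X_{jk}|+2\sum_{k\sim j}X_{jk}^-,\qquad N=\sum_jN_j.$$

Then

$$f(X)=\langle W,X\rangle-\rho N+\sum_j(M_{jj}-\rho)x_j, \tag{9}$$

and the last sum lies between $-\rho$ and $x(T_0)$. From now on $X$ is an optimum. Identity (3) becomes

$$Vx_j=\sum_kW_{jk}X_{jk}-\rho N_j+(M_{jj}-\rho)x_j. \tag{10}$$

**Step 1: The value.** Let $U=W\circ W$ and $\bar D=\mathbf 1^\top U\mathbf 1/s$. Let $\bar w$ be the average edge weight. The weights have variance $O(\rho^2)=O(1/D)$, so

$$\bar D=D\bar w^2(1+O(1/D))=D+O(\sqrt D).$$

Evaluating (9) at $X^0$, for which $N=0$, gives

$$V\ge\tfrac12\bar w\sqrt D-CD^{-1/2}\ge\tfrac12\sqrt{\bar D}-C\eta. \tag{11}$$

For the upper bound take $a=1/4$, so that $Q=\frac34U+\frac14\operatorname{Diag}(U\mathbf 1)$. The absolute row sums of $A-U$ are at most $12\rho D$. Hence $\|U-p\mathbf 1\mathbf 1^\top\|_2\le C\sqrt D$.

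Let $e=\mathbf 1/\sqrt s$. We have $e^\top Qe=\bar D$, and the component of $Qe=Ue$ orthogonal to $e$ has norm $O(\sqrt D)$. On unit vectors in $e^\perp$, the quadratic form of $Q$ is at most $\frac34D+C\sqrt D$, because degrees are at most $3D$. So for a unit vector whose component in $e^\perp$ has norm $b$, the form is at most

$$\bar D+C\sqrt D\,b-Db^2/5\le\bar D+C.$$

We may therefore take $\Lambda=\bar D+C$ in Lemma 3. By (5),

$$\mu\le\tfrac12\sqrt{\bar D}+C\eta,\qquad\beta=\frac{15/8+o(1)}{\sqrt D}.$$

Combining (6) for $T=J$ with (9) gives

$$V\le\tfrac12\sqrt{\bar D}+C\eta-(\rho-\beta)N+3x(T_0).$$

Since $c>15/8$, comparison with (11) yields

$$V=\tfrac12\sqrt D+O(1),\qquad N\le C\sqrt D\,\big(\eta+x(T_0)\big). \tag{12}$$

**Step 2: Exceptional vertices have little mass.** By (10) and Cauchy–Schwarz,

$$(V-1)x_j\le W_j^\top X_j\le\sqrt{x_j\,W_j^\top XW_j}.$$

Hence $x_j\le\frac CD\sum_{k\sim j,\ l\sim j}|X_{kl}|$.

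Sum this over $j\in S$, where $S$ is $T_0$ or a single vertex. Each pair $(k,l)$ is counted at most twice. Diagonal pairs contribute $O(1)$, and nonadjacent pairs contribute $O(N)$. Adjacent pairs lie in triangles, which are vertex-disjoint, so they contribute $O(1)$. Thus $x(S)\le C(1+N)/D$.

Substituting the bound for $T_0$ into (12) and using $\eta\ge D^{-1/2}$, we obtain

$$N\le C\eta\sqrt D,\qquad\max_jx_j\le C\eta/\sqrt D. \tag{13}$$

**Step 3: Column norms.** On an edge, $(1-2\rho)|X_{jk}|\le W_{jk}X_{jk}+2X_{jk}^-$. So (10) gives

$$(1-2\rho)\|X_j\|_1\le(V+2)x_j+(1+\rho)N_j,$$

and consequently

$$\|X_j\|_1\le(\tfrac12\sqrt D+C)x_j+2N_j. \tag{14}$$

Summing (14) proves the first part of (R1). If $\xi$ is the sign vector of $X_k$, then by (13),

$$\|X_k\|_1=e_k^\top X\xi\le\sqrt{x_k\|X\|_{1,1}}\le C\sqrt\eta.$$

This proves the second part.

Next, $1-4\gamma=c/2+\gamma$. So by (14), every index in the set of (R3) satisfies $2\rho N_j\ge\gamma x_j/2$. That set has mass at most $4\rho N/\gamma\le C\eta$.

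**Step 4: Large sets have mass.** Let $S\subseteq J$ and $T=J\setminus S$. By (9) and (12)–(14),

$$\langle W_{T,T},X_{T,T}\rangle\ge V-1-2\sum_{j\in S}\|X_j\|_1\ge\sqrt D\,\big(\tfrac12-x(S)-C\eta\big).$$

On the other hand, apply (6) with $a=0$ and $\Lambda=p|T|+C\sqrt D>\lambda_1(U_{T,T})$. It gives

$$\langle W_{T,T},X_{T,T}\rangle\le\mu+N+2\le\tfrac12\sqrt{p|T|+C\sqrt D}+C\eta\sqrt D.$$

Therefore

$$\sqrt{|T|/s+C\eta}\ge1-2x(S)-C\eta.$$

If the right-hand side is negative, (R2) is immediate. Otherwise, squaring proves it. ∎

### E.5 Proof of Lemma 4

Call $k$ a *hub* if $\|X_k\|_1>s^{-1/2}$. By (R1), the set $\mathcal H$ of hubs has size at most $\sqrt{sD}$. Say that two distinct non-hubs $j,k$ *conflict* if $|X_{jk}|>1/(sD^2)$. A non-hub has at most $\Delta=\sqrt sD^2$ conflicts.

Each of the following events has probability $o(1/s)$.

1. The set $\mathcal N$ has more than $3D$ elements. This has probability at most $s^{-1.29}$.
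2. The set $\mathcal N$ contains three hubs. This has probability at most $(p\sqrt{sD})^3=s^{-3/2+o(1)}$.
3. At least five elements of $\mathcal N$ have a conflict inside $\mathcal N$. In that case the conflict graph on $\mathcal N$ contains a forest with three edges and no isolated vertices. There are at most $Cs^r\Delta^3$ such forests with $r\le3$ components, and each has $r+3$ vertices. The probability is thus at most $CD^3(p\Delta)^3=s^{-3/2+o(1)}$.

Let $T$ be the set of non-hubs $j$ such that

$$x_j\ge\eta/s,\qquad\rho\|X_j\|_1\le(1-4\gamma)x_j,\qquad\sum_{k\in\mathcal N\cap\mathcal H}|X_{jk}|\le\gamma x_j.$$

This set excludes $i$, and it depends on $\mathcal N$ only through $\mathcal N\cap\mathcal H$. By (R3) and (R1), the indices that violate one of the three conditions have mass at most

$$C\eta+C\sqrt\eta\,|\mathcal N\cap\mathcal H|.$$

Now apply (R2) and the bound $|\mathcal H|\le\eta s$. If $\mathcal N$ contains no hub, then $|T|\ge(1-C\eta)s$. If it contains one or two hubs, then $|T|\ge(1-C\sqrt\eta)s$.

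Conditionally on $\mathcal N\cap\mathcal H$, the probability that $|\mathcal N\cap T|\le4$ is at most $CD^4e^{-p|T|}$. Hence

$$\mathbb P\big(|\mathcal N\cap T|\le4,\ |\mathcal N\cap\mathcal H|\le2\big)\le CD^4\Big(e^{-D+C\eta D}+p\sqrt{sD}\,e^{-D+C\sqrt\eta D}\Big).$$

The second term is at most $s^{-3/2+o(1)}$. The first is at most $s^{-2+o(1)}$ when $D\ge2\log s$. When $D\le2\log s$, we have $\eta D=O(\sqrt{\log s})$, so it is $o(1/s)$ for large enough $C_0$.

Outside all these events, $\mathcal N\cap T$ has at least five elements, and one of them, say $j$, has no conflict in $\mathcal N$. The other non-hubs in $\mathcal N$ contribute at most

$$\frac{3D}{sD^2}\le\frac{\gamma\eta}{s}\le\gamma x_j$$

to the sum in (7). The hubs contribute at most $\gamma x_j$ because $j\in T$. This proves (7). ∎
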